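# On the Stable Failure of the Han–Powell Method for Minimax Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Han's quasi-Newton method for minimax problems is globally convergent if its matrices stay bounded and uniformly positive definite. We show that when the matrices come from Powell's damped BFGS formula, as Han recommended, the method can fail on an open set of data.

For every damping constant in $(0,1)$ we construct one affine and nine quadratic functions on $\mathbb R^3$ whose maximum, which is nonconvex, has compact level sets and a single stationary point. From an open set of starting points and matrices, the exact line search always takes the unit step and the iterates approach a cycle of four nonstationary points. All accumulation points remain nonstationary under $C^1$-small changes of the functions, provided that the affine function stays affine. The same examples defeat the Han–Powell method for nonlinear programs with a linear objective, with all iterates strictly feasible.

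AMS (MOS) Subject Classification: 65K05, 90C30, 90C53, 90C55

Key Words: Minimax, Sequential quadratic programming, Damped BFGS update, Nonconvergence

## SIGNIFICANCE AND EXPLANATION

A standard way to solve minimax and constrained problems is to solve a sequence of quadratic programs whose matrices are learned from gradients. Powell's damping rule keeps these matrices positive definite on nonconvex problems. The usual convergence theorems assume more than this rule guarantees. One might hope that the gap matters only for exceptional starting points. We show that it can matter for a whole open set of them, on a small problem with quadratic data.

## 1. Introduction

Let $f_0,\dots,f_m$ be continuously differentiable functions on $\mathbb R^n$. Our subject is the problem

$$\text{minimize }\ \varphi(x)=\max_{0\le l\le m} f_l(x). \tag{1.1}$$

Han [6] proposed to solve it by applying the quasi-Newton method of [5, 12] to the program

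$$\text{minimize }\ \eta\quad\text{subject to}\quad f_l(x)\le\eta,\quad l=0,\dots,m, \tag{1.2}$$

with the matrices updated by Powell's rule [12, 13]. He proved that accumulation points are stationary when the eigenvalues of the matrices lie between two positive constants. From this he concluded that good behavior should be expected on nonconvex problems too.

We show that Powell's rule can destroy both eigenvalue bounds, and convergence with them, in a way that survives perturbation. For the usual damping constant $0.2$ the example is as follows. Write $x=(t,z)$ with $t=(t_1,t_2)$. Let $\rho(t)=(1-t_2,t_1)$ be the quarter turn about $p=(\frac12,\frac12)$, and put

$$\begin{aligned}
h_1(t)&=0.1(t_1-1)-t_2-0.3t_1^2-1.16\,t_1t_2,\\
h_2(t)&=0.3(t_1-1)-t_2-0.3t_1^2-1.16\,t_1t_2 .
\end{aligned}$$

The ten functions are

$$z,\qquad z+h_i(\rho^{-j}t)\quad(i=1,2;\ j=0,1,2,3),\qquad \|t-p\|^2-z-4. \tag{1.3}$$

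Their maximum has only one stationary point, its minimizer $(p,-2)$. Yet from an open set of starting data the iterates circulate forever near the corners of the unit square, and $z$ stays above $-1$. The failure persists when the nine quadratics are changed slightly in the $C^1$ sense and $z$ is replaced by a nearby affine function. Every other damping constant admits such an example.

Section 2 states the method and compares our result with earlier ones. In Section 3 we construct the cycle and prove its stability. The nonconvergence theorem and its consequence for nonlinear programming are in Section 4.

## 2. The Method

A point $x$ is *stationary* for (1.1) if zero is a convex combination of the gradients $\nabla f_l(x)$ with $f_l(x)=\varphi(x)$.

Given $x_k$, a scalar $\eta_k$ and a symmetric positive definite matrix $B_k$, the method computes the unique solution $(d_k,\delta_k)$ of

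$$\text{minimize }\ \tfrac12d^TB_kd+\delta\quad\text{subject to}\quad f_l(x_k)+\nabla f_l(x_k)^Td\le\eta_k+\delta\quad\text{for all } l. \tag{2.1}$$

A feasible pair is the solution exactly when there are multipliers $v_l\ge0$, zero for the slack constraints, such that

$$B_kd+\sum_l v_l\nabla f_l(x_k)=0,\qquad \sum_l v_l=1. \tag{2.2}$$

The multipliers will be unique in our examples. The next point is $(x_{k+1},\eta_{k+1})=(x_k,\eta_k)+\lambda_k(d_k,\delta_k)$, where $\lambda_k\in[0,1]$ is chosen to minimize

$$\theta(x,\eta)=\eta+\sum_l\max\{f_l(x)-\eta,0\}. \tag{2.3}$$

To update the matrix, fix $\mu\in(0,1)$; Powell's choice is $\mu=0.2$. Put $B=B_k$, $s=x_{k+1}-x_k$, and

$$y=\sum_l v_l\big(\nabla f_l(x_{k+1})-\nabla f_l(x_k)\big).$$

Let $\omega=0$ if $s^Ty\ge\mu s^TBs$, and otherwise let

$$\omega=\frac{\mu s^TBs-s^Ty}{s^TBs-s^Ty}. \tag{2.4}$$

Then

$$\tilde y=\omega Bs+(1-\omega)y,\qquad B_{k+1}=B-\frac{Bss^TB}{s^TBs}+\frac{\tilde y\tilde y^T}{s^T\tilde y}. \tag{2.5}$$

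When (2.4) is used, $s^T\tilde y=\mu s^TBs$. In either case $s^T\tilde y>0$, so $B_{k+1}$ is positive definite. The whole method is invariant under affine changes of $x$, if $B_0$ is transformed as a quadratic form.

Theorem 4.2 of [6] does not use (2.5). It assumes instead that $B_k$ and $B_k^{-1}$ are bounded. Assumptions of this kind remain standard; see the survey [1] and, for a recent instance, [10]. Powell's rate theorem [13] assumes that the iterates converge, and he later observed in computations that damping can produce very ill-conditioned matrices [15]. Chamberlain [2] found examples in which constrained variable metric methods cycle exactly between two points. Strict descent of a fixed function such as (2.3) excludes that kind of cycling.

The closest results concern the unconstrained BFGS method. It converges on smooth convex functions with bounded level sets [11], but it can fail on nonconvex ones, as shown by Powell [14], Dai [3, 4] and Mascarenhas [8, 9]. In Dai's example [4], a polynomial of high degree in four variables, the unit steps are exact, so damping is never invoked. Thus Han's hypothesis is already known not to be superfluous. Related recent counterexamples treat the DFP method [7] and nonsmooth BFGS [17].

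The smooth BFGS examples are obtained by fitting a function to one prescribed orbit. As far as we know, they have not been shown to fail from nearby starting data. We borrow from them the shape of the orbit, a rotating polygon with a geometrically decreasing extra coordinate. What is new here is that damping drives the cycle, the data are quadratic, and the cycle attracts nearby orbits. In this last respect our result resembles the example of Wächter and Biegler [16] for interior point methods, where, however, the iterates fail to become feasible.

## 3. A stable cycle of the method

The idea is as follows. When $B$ is nearly of rank one, the step is nearly confined to a plane, and within that plane it goes to a vertex of the linearized constraints. If the Lagrangian has suitable negative curvature along the step, damping tightens the confinement and tilts the plane. We arrange that the tilt rotates and decays, so that the plane tends to a level plane of $\varphi$.

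Let

$$R=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad p_0=(0,0),\quad p_1=(1,0),\quad p_2=(1,1),\quad p_3=(0,1).$$

Then $\rho(t)=p_1+Rt$ and $\rho(p_j)=p_{j+1}$, with indices modulo 4. For parameters $\sigma\in(\mu,1)$, $a>0$ and $\psi\in\mathbb R$, define

$$\kappa=\frac{\sigma^2}{\mu},\qquad \Gamma=\frac{\sigma(1-\sigma)}{\mu},\qquad b=\kappa a+\kappa-\sigma>0,\qquad \bar\xi=(a,-b).$$

Define $w,\chi\in\mathbb R^2$ by

$$\Gamma w=R\bar\xi-\kappa\bar\xi,\qquad \chi^T\bar\xi=1,\qquad \chi^TR\bar\xi=-\psi. \tag{3.1}$$

Thus $w_1=(\sigma-\mu)/(1-\sigma)>0$ and $w_2=(a+\kappa b)/\Gamma>0$. Finally put

$$\alpha=1+\frac{(1-2\sigma)(\sigma-\mu)}{\sigma(1-\mu)},\qquad \beta=\frac{\sigma(\sigma-\mu)}{\mu(1-\mu)},$$

$$\Delta=\kappa(\beta-\alpha\psi),\qquad \tau=\alpha+(\beta-\kappa)\psi.$$

**Lemma 3.1.** *For each $\mu\in(0,1)$ the parameters can be chosen so that*

(a) $\kappa>1$;

(b) $w_1<2(a+b)$;

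(c) $|\kappa\psi-1|<\Gamma$;

(d) $\sqrt\kappa\,(b+a/\kappa)<1+\sigma$;

(e) $|\Delta|<1$ *and* $|\tau|<1+\Delta$.

*Proof.* First take $\sigma=\sqrt\mu$, $a=\sigma/2$ and $\psi=\sigma$. Then $\kappa=1$, $a+b=1$, $w_1=\sigma$ and $\Gamma=(1-\sigma)/\sigma$, which gives (b), (c) and (d). Also $\alpha=(2-\sigma)/(1+\sigma)$ and $\beta=1/(1+\sigma)$, so

$$\Delta=\frac{(1-\sigma)^2}{1+\sigma}\in(0,1),\qquad \tau=\frac{2-\sigma-\sigma^2}{1+\sigma}>0,\qquad 1+\Delta-\tau=\frac{2\sigma^2}{1+\sigma}>0.$$

Hence (e) holds. Now increase $\sigma$ slightly, keeping $\mu$, $a$ and $\psi$ fixed. The strict inequalities persist and (a) becomes true. Q.E.D.

For $\mu=1/5$ an explicit choice is $\sigma=1/2$ and $a=\psi=1/5$. It gives

$$\kappa=\Gamma=\tfrac54,\quad b=1,\quad w=(\tfrac35,\tfrac{29}{25}),\quad \chi=(0,-1),\quad \alpha=1,\quad \beta=\tau=\tfrac{15}{16},\quad \Delta=\tfrac{59}{64},$$

and (a)–(e) hold.

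Fix parameters as in the lemma. For $\gamma>0$ let $n_1=\bar\xi-\gamma R\chi$ and $n_2=\bar\xi+\gamma R\chi$. These vectors are linearly independent, and $\chi^Tn_i=1$. Write $n_i=(a_i,-b_i)$. By (b), we can take $\gamma$ so small that $a_i,b_i>0$ and $a_i+b_i>w_1/2$. Put

$$h_i(t)=n_i^T(t-p_1)+\tfrac12t^TAt,\qquad A=-\begin{pmatrix}w_1&w_2\\w_2&0\end{pmatrix}.$$

Choose $K$ with $2K>\|A\|$. Our functions are $f_0=z$ and $f_l=z+c_l$ for $1\le l\le9$, where

$$c_{2j+i}=h_i(\rho^{-j}t)\quad(i=1,2;\ j=0,1,2,3),\qquad c_9=K\|t-p\|^2-2z-K-3. \tag{3.2}$$

The rotation $\rho$ permutes these functions. The explicit parameters, with $\gamma=1/10$ and $K=1$, give (1.3).

**Lemma 3.2.** *For the functions (3.2) the following statements hold.*

(a) *The functions $c_1,\dots,c_8$ are negative at $p$ and at every $p_j$. Their linearizations at $p_0$, evaluated at $p_1$, are zero for $l=1,2$ and negative for $l=3,\dots,8$.*

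(b) *The function $\varphi$ has compact level sets, and its only stationary point is $(p,-(K+3)/2)$.*

*Proof.* The values of $h_i$ at $p_0,p_1,p_2,p_3$ are

$$-a_i,\qquad -\tfrac12w_1,\qquad -b_i-\tfrac12w_1-w_2,\qquad -a_i-b_i,$$

and $h_i(p)=-\frac12(a_i+b_i)-\frac18w_1-\frac14w_2$. For $j=0,1,2,3$, the linearization of $h_i$ at $p_j$, evaluated at $p_{j+1}$, equals respectively

$$0,\qquad h_i(p_2),\qquad -a_i-b_i+\tfrac12w_1,\qquad -a_i.$$

This proves (a).

The level sets are compact because $\varphi\ge\max\{f_0,f_9\}$. At a stationary point, the $z$-component of $\sum v_l\nabla f_l=0$ gives $v_9=\frac12$. The other two components then say that $t$ is stationary for

$$K\|t-p\|^2+\max\{0,c_1(t),\dots,c_8(t)\}.$$

This function is strongly convex, and by (a) it is minimized at $p$. So $t=p$, the active functions are $f_0$ and $f_9$, and their equality determines $z$. Q.E.D.

The solution is nondegenerate. Its multipliers are $(\frac12,\frac12)$, the two active constraints of (1.2) have independent gradients, and the Hessian of the Lagrangian is $KI$ on their common tangent plane.

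We next rescale one iteration, dropping the index $k$. A positive definite $3\times3$ matrix has a unique representation

$$B=\begin{pmatrix}\epsilon(\xi\xi^T+C)&\xi\\ \xi^T&1/\epsilon\end{pmatrix}, \tag{3.3}$$

with $\epsilon>0$, $\xi\in\mathbb R^2$ and $C$ positive definite. With $D=\operatorname{diag}(1,1,\epsilon)$, put

$$\hat B=\epsilon^{-1}DBD=\begin{pmatrix}\xi\xi^T+C&\xi\\ \xi^T&1\end{pmatrix}.$$

For the moment let $f_0=z$ and let $c_l=f_l-f_0$ be any $C^1$ functions. Suppose that constraints $0,1,2$ are the binding ones in (2.1) and that $\lambda=1$. Both suppositions will be verified in Section 4. Write

$$d=D\hat d,\quad \hat d=(u,\zeta),\quad \eta+\delta=z+\epsilon\zeta,\quad v_i=\epsilon\hat v_i\ \ (i=1,2),\quad v_0=1-v_1-v_2. \tag{3.4}$$

Then (2.2) and the binding constraints become the linear system

$$\hat B\hat d+e_3+\sum_{i=1}^2\hat v_iD\nabla c_i(x)=0,\qquad c_i(x)+(D\nabla c_i(x))^T\hat d=0\quad(i=1,2). \tag{3.5}$$

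Here $e_j$ denotes a coordinate vector. Put

$$\hat y=\epsilon^{-1}Dy=\sum_{i=1}^2\hat v_iD\big(\nabla c_i(x+d)-\nabla c_i(x)\big). \tag{3.6}$$

We have $d^TBd=\epsilon\,\hat d^T\hat B\hat d$ and $d^Ty=\epsilon\,\hat d^T\hat y$. Hence, if $B_+$ is the updated matrix, then $\hat B_+=\epsilon^{-1}DB_+D$ is obtained by applying (2.4)–(2.5) to $\hat B,\hat d,\hat y$. The parameters $\epsilon_+,\xi_+,C_+$ of $B_+$ are read off from

$$\hat B_+=\begin{pmatrix}P&\xi_+\\ \xi_+^T&g\end{pmatrix},\qquad \epsilon_+=\epsilon/g,\qquad C_+=gP-\xi_+\xi_+^T. \tag{3.7}$$

After the step we rotate the coordinates by a quarter turn. The state $S=(t,C,\xi)$ is then replaced by

$$\big(\rho^{-1}(t+u),\ R^TC_+R,\ R^T\xi_+\big). \tag{3.8}$$

For the functions (3.2), equations (3.5) and (3.6) reduce to

$$\begin{gathered}
h_i(t)+\nabla h_i(t)^Tu=0\quad(i=1,2),\qquad \zeta=-1-\xi^Tu,\\
\hat v_1\nabla h_1(t)+\hat v_2\nabla h_2(t)=\xi-Cu,\qquad \hat y=\big((\hat v_1+\hat v_2)Au,\ 0\big).
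\end{gathered} \tag{3.9}$$

Moreover $\hat B\hat d=(Cu-\xi,-1)$ and $\hat d^T\hat B\hat d=1+u^TCu$. Neither $z$ nor $\epsilon$ appears. So (3.8), with $\omega$ given by (2.4), is a rational function $G(S)$ of seven variables. We regard it as defined also for symmetric matrices $C$ that are not positive definite.

**Theorem 3.3.** *The map $G$ is smooth near $\bar S=(p_0,0,\bar\xi)$, and $G(\bar S)=\bar S$. At this point*

$$u=e_1,\quad \zeta=-1-a,\quad \hat v_1=\hat v_2=\tfrac12,\quad \hat d^T\hat B\hat d=1,\quad \hat d^T\hat y=-w_1,\quad g=\kappa. \tag{3.10}$$

*All eigenvalues of $G'(\bar S)$ have modulus less than one.*

*Proof.* Let $t=p_0$, $C=0$, and let $\xi$ be near $\bar\xi$. Since $\nabla h_i(p_0)=n_i$, equations (3.9) give $u=e_1$ and $\hat v_1+\hat v_2=\nu$, where $\nu=\chi^T\xi$. Thus $\hat y=(-\nu w,0)$ and

$$\omega=\frac{\mu+\nu w_1}{1+\nu w_1},\qquad \tilde y=-\big(\omega\xi+(1-\omega)\nu w,\ \omega\big).$$

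Since $\hat B$ has rank one, the first two terms of the update (2.5) cancel and $\hat B_+=\tilde y\tilde y^T/\mu$. Therefore

$$g=\frac{\omega^2}{\mu},\qquad \xi_+=\frac{\omega^2\xi+\omega(1-\omega)\nu w}{\mu},\qquad C_+=0. \tag{3.11}$$

At $\xi=\bar\xi$ we have $\nu=1$ and $\omega=\sigma$, so $\xi_+=\kappa\bar\xi+\Gamma w=R\bar\xi$. This proves (3.10) and $G(\bar S)=\bar S$. No denominator vanishes at $\bar S$, so $G$ is smooth there.

The first component of $G$ depends only on $t$. The second vanishes whenever $C=0$, by the rank-one argument just given. Hence $G'(\bar S)$ is block triangular, and it suffices to examine its three diagonal blocks. We use the fact that a real $2\times2$ matrix has spectral radius below one if $|\det|<1$ and $|\operatorname{tr}|<1+\det$.

*The block for $t$.* Put $t_+=t+u$. Differentiating $h_i(t)+\nabla h_i(t)^T(t_+-t)=0$ at $p_0$, and using $Ae_1=-w$, gives $n_i^T\,dt_+=w^Tdt$ for $i=1,2$. So $dt_+=\chi w^Tdt$ and the block is $R^T\chi w^T$. Its eigenvalues are zero and

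$$\chi^TRw=(\kappa\psi-1)/\Gamma,$$

which has modulus below one by Lemma 3.1(c).

*The block for $\xi$.* At $\nu=1$ we have $d\omega/d\nu=(1-\sigma)(\sigma-\mu)/(1-\mu)$. Differentiate (3.11) and eliminate $w$ by (3.1). The derivative of $\xi_+$ is

$$\kappa I+r\chi^T,\qquad r=(\beta-\kappa)\bar\xi+\alpha R\bar\xi.$$

The block $R^T(\kappa I+r\chi^T)$ has determinant $\kappa(\kappa+\chi^Tr)=\Delta$ and trace $\chi^TR^Tr=\tau$. So Lemma 3.1(e) applies.

*The block for $C$.* Keep $t=p_0$ and $\xi=\bar\xi$, so that $u=e_1$, and let $C$ be small. Put

$$M=\hat B-\frac{\hat B\hat d\hat d^T\hat B}{\hat d^T\hat B\hat d}=O(\|C\|).$$

For a bounded vector $Y=(q,q_3)$, with $\ell=\bar\xi^Tq+q_3$, we have

$$Y^TMY=\ell^2+q^TCq-\frac{(\ell-q^TCu)^2}{1+u^TCu}=(q+\ell u)^TC(q+\ell u)+O(\|C\|^2).$$

By (3.7), for any choice of $q_3$,

$$q^TC_+q=g\,Y^T\hat B_+Y-(e_3^T\hat B_+Y)^2.$$

Choose $q_3$ so that $\tilde y^TY=0$. Then $\hat B_+Y=MY$, so the last term is $O(\|C\|^2)$. At $C=0$ the vector $\tilde y$ is a multiple of $(R\bar\xi/\kappa,1)$. Hence $\ell=-(\Gamma/\kappa)w^Tq+O(\|C\|)$, and

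$$C_+=\kappa\,T^TCT+O(\|C\|^2),\qquad T=I-\frac\Gamma\kappa e_1w^T=\begin{pmatrix}\sigma/\kappa&-(b+a/\kappa)\\0&1\end{pmatrix}.$$

The block is therefore $C\mapsto E^TCE$, where $E=\sqrt\kappa\,TR$. The matrix $E$ has determinant $\sigma$ and trace $-\sqrt\kappa\,(b+a/\kappa)$. By Lemma 3.1(d) its powers tend to zero, and so do those of the block. Q.E.D.

For example (1.3) the three blocks have spectral radii $3/5$, $\sqrt{59}/8$ and $1/2$, in the order treated.

## 4. Failure of global convergence

The fixed point $\bar S$ corresponds to a singular matrix, but every neighborhood of it contains positive definite ones. It remains to show that the actual method follows the map $G$, also after perturbation. We begin with the line search.

**Lemma 4.1.** *Let $f_0$ be affine. Suppose that $\eta+\delta=f_0(x+d)<f_0(x)$ and that $f_l(x+d)\le f_0(x+d)$ for all $l$. Then $\lambda=1$ is the unique minimizer of $\theta(x+\lambda d,\eta+\lambda\delta)$ on $[0,1]$.*

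*Proof.* The value at $\lambda=1$ is $f_0(x+d)$. For $\lambda<1$ the value is at least $f_0(x+\lambda d)$, which is larger. Q.E.D.

Let $X=\{(t,z):\|t-p\|\le2,\ |z|\le3\}$. The $C^1(X)$ norm measures values and gradients on $X$.

**Theorem 4.2.** *Let $\mu\in(0,1)$, and let $f_0,\dots,f_9$ be given by (3.2). There are a number $\varepsilon_*>0$ and a nonempty open set $U$ of pairs $(x_0,B_0)$, with $B_0$ symmetric positive definite, that have the following property.*

*Let $\tilde f_0$ be affine and $\tilde f_1,\dots,\tilde f_9$ be continuously differentiable, with $\|\tilde f_l-f_l\|_{C^1(X)}\le\varepsilon_*$ for all $l$. Apply the method of Section 2 to these functions, from any $(x_0,B_0)\in U$ and any $\eta_0$. Then:*

(a) *$\lambda_k=1$ for every $k$.*

(b) *The iterates stay in a compact set on which $\tilde f_0>\tilde f_l$ for all $l\ge1$, and no accumulation point is stationary.*

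(c) *The largest eigenvalue of $B_k$ tends to infinity and the smallest tends to zero, both at least geometrically.*

*For the unperturbed functions the accumulation points are exactly the four points $(p_j,z_\infty)$, for some $z_\infty>-1$, whereas $\min\varphi<-3/2$.*

*Proof.* By Theorem 3.3 there is a norm on the space of states in which $\|G'(\bar S)\|<1$. So there are $q_0<1$ and a closed ball $N$ about $\bar S$, of radius $r_0$, such that

$$\|G(S)-\bar S\|\le q_0\|S-\bar S\|\qquad(S\in N). \tag{4.1}$$

Fix $g_0\in(1,\kappa)$ and $L=a+2$. By (3.10) and Lemma 3.2(a), we may shrink $N$ so that throughout it the system (3.5) is nonsingular and

$$\begin{gathered}
0<\hat v_i<1,\qquad -L<\zeta<0,\qquad g>g_0,\qquad \hat d^T\hat y<0<\hat d^T\hat B\hat d,\\
\|t-p\|<1,\qquad \|t+u-p\|<1.
\end{gathered} \tag{4.2}$$

We may also require, for $l\le8$, that

$$c_l(x)<0,\quad c_l(x+d)<0\quad(l\ge1),\qquad c_l(x)+\nabla c_l(x)^Td<0\quad(l\ge3). \tag{4.3}$$

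Choose $\bar\epsilon\in(0,\frac12]$ with $L\bar\epsilon g_0/(g_0-1)\le\frac12$. Let $W$ be the compact set of triples $(S,z,\epsilon)$ with $S\in N$, $|z|\le1$ and $0\le\epsilon\le\bar\epsilon$. The scaled equations (3.5)–(3.8) make sense also at $\epsilon=0$.

On $W$ we have $z+\epsilon\zeta>-3/2$. Hence $c_9$ is negative at $x$ and at $x+d$. Since $c_9$ is convex, (4.3) holds for $l=9$ too. Both $x$ and $x+d$ lie in the interior of $X_0=\{\|t-p\|\le1,\ |z|\le2\}$.

*Perturbations with $\tilde f_0=z$.* Replace $c_l$ by $\tilde c_l=\tilde f_l-z$. As $\tilde c_l\to c_l$ in $C^1(X_0)$, the coefficients of (3.5) converge uniformly on $W$. Therefore so do its solution, the vector (3.6), and all quantities in (3.7), (3.8), (4.2) and (4.3).

Consequently, for all sufficiently small perturbations, (3.5) remains nonsingular and (4.2)–(4.3) remain true on $W$. In addition, the new state (3.8) is within $(1-q_0)r_0$ of $G(S)$, so by (4.1) it belongs to $N$. The same bound on the perturbation serves after each quarter turn, since $\rho$ is an isometry that preserves $X_0$ and permutes the functions (3.2).

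*Induction.* Let $V$ be the set of $(x_0,B_0)$ for which

$$S_0\in\operatorname{int}N,\qquad C_0\text{ is positive definite},\qquad 0<\epsilon_0<\bar\epsilon,\qquad |z_0|<\tfrac12.$$

This set is open and nonempty. Start in $V$, and describe iteration $k$ in coordinates rotated $k$ times, relabeling the functions accordingly. We claim that $(S_k,z_k,\epsilon_k)\in W$ and $\epsilon_k\le\epsilon_0g_0^{-k}$ for all $k$.

Suppose that this holds up to $k$. Define $d,\delta,v_0,v_1,v_2$ by (3.4)–(3.5), and let the other multipliers be zero. By (4.2) and $\bar\epsilon\le\frac12$, the numbers $v_0,v_1,v_2$ are positive. By (4.3), constraints $3,\dots,9$ of (2.1) are slack. So $(d,\delta)$ is the solution of (2.1). Its multipliers are unique because (3.5) is nonsingular.

Lemma 4.1 now gives $\lambda_k=1$. Since $d^Ty<0$, the update uses (2.4). Thus the next state is (3.8), which lies in $N$, and $\epsilon_{k+1}\le\epsilon_k/g_0$. Finally,

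$$z_0>z_{k+1}\ge z_0-L\epsilon_0\sum_{j\ge0}g_0^{-j}>-1.$$

This proves the claim, and with it (a).

By (4.3), the iterates lie in a compact set on which only $\tilde f_0$ is active. Its gradient is nonzero, which gives (b). By (3.3), one diagonal entry of $B_k$ is $1/\epsilon_k$ and the other two are $O(\epsilon_k)$, which gives (c).

For the unperturbed functions, (4.1) gives $S_k\to\bar S$, and $z_k$ decreases to a limit $z_\infty>-1$. So in the original coordinates $x_k-(p_k,z_\infty)\to0$. Lemma 3.2(b) gives $\min\varphi=-(K+3)/2$.

*General affine $\tilde f_0$.* Let $U$ be any nonempty open set whose closure is a compact subset of $V$. Use $(t,\tilde f_0(x))$ as new coordinates. For small $\varepsilon_*$ this affine change is close to the identity. It carries $U$ into $V$, and it carries the functions into a small $C^1(X_0)$ perturbation of the kind already treated. Affine invariance of the method completes the proof. Q.E.D.

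In particular, the method fails on (1.3) from $x_0=0$ and the matrix (3.3) with $\xi=(0.2,-1)$ and $C=\epsilon I$, for every sufficiently small $\epsilon>0$. The customary starting matrix offers no general protection.

**Corollary 4.3.** *After a linear change of variables in the functions (3.2) and the set $X$, statements (a)–(c) of Theorem 4.2 hold with an open set $U$ that contains a pair $(x_0,I)$.*

*Proof.* Take any $(x_0,B_0)\in U$ and use $B_0^{1/2}x$ as the new variable. Q.E.D.

Now consider the nonlinear program

$$\text{minimize }\ \tilde f_0(x)\quad\text{subject to}\quad \tilde c_l(x)\le0,\quad l=1,\dots,9, \tag{4.4}$$

where $\tilde c_l=\tilde f_l-\tilde f_0$. The Han–Powell method [5, 12] minimizes $\nabla\tilde f_0^Td+\frac12d^TB_kd$ subject to the linearized constraints. It updates $B_k$ by (2.4)–(2.5), using the Lagrangian of (4.4) and the multipliers of this subproblem.

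We allow any merit function $\tilde f_0+\pi_k$, where $\pi_k$ is nonnegative, vanishes on the feasible set, and may change with $k$. This includes the $\ell_1$ and $\ell_\infty$ penalties with any rule for their weights.

**Corollary 4.4.** *Take functions and starting data as in Theorem 4.2, and apply the Han–Powell method to (4.4). Let the step length be found by exact minimization of the merit function on $[0,1]$, or by Armijo backtracking from $\lambda=1$. Then all steps have $\lambda_k=1$, the iterates are bounded and strictly feasible, and the multipliers tend to zero. No accumulation point is a Karush–Kuhn–Tucker point.*

*Proof.* The direction and the multipliers $v_1,\dots,v_9$ found in the proof of Theorem 4.2 satisfy the optimality conditions of the new subproblem. They give the same vector $y$, because $\tilde f_0$ is affine.

By (4.3), both $x_k$ and $x_k+d_k$ are strictly feasible. So the full step changes the merit function by exactly its directional derivative $\nabla\tilde f_0^Td_k<0$, and the Armijo test accepts it. For $\lambda<1$ the merit function is at least $\tilde f_0(x_k+\lambda d_k)$, so the exact search also chooses $\lambda=1$.

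The iterates are therefore those of Theorem 4.2, and the multipliers are $O(\epsilon_k)$. Every accumulation point is strictly feasible and $\nabla\tilde f_0\ne0$, so none is a Karush–Kuhn–Tucker point. Q.E.D.

In these runs $|\nabla\tilde f_0^Td_k|+\sum_{l\ge1}v_l|\tilde c_l(x_k)|$ tends to zero geometrically. A termination test based on this quantity alone would report success at a point that is not nearly stationary. The matrices are responsible: if $B_k$ is held fixed, Theorem 4.2 of [6] and Lemma 3.2 show that Han's method solves (1.3) from every starting point.

We have not estimated the size of $U$, and we make no claim about perturbations that give $f_0$ curvature. But among programs with a linear objective, and among minimax problems with an affine piece, the set of data on which the method fails has interior points. For these classes, neither a generic choice of the functions, nor a random starting point, nor another damping constant can replace a safeguard on the matrices.
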